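\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathptmx}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Jdet}{J_{\mathrm{det}}}
\newcommand{\Gfree}{\Gamma^{\mathrm{free}}}
\newcommand{\Gutil}{\Gamma^{\mathrm{util}}}
\newcommand{\Gmon}{\Gamma^{\mathrm{mon}}}
\newcommand{\Gall}{\Gamma^{\mathrm{all}}}

\title{The Value of Noise in Strategic Classification with Unequal Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We consider strategic classification of $k$ subpopulations that are equally qualified but pay different prices per unit of manipulation. Braverman and Garg gave an example, with $k=2$, in which adding Gaussian noise to the feature makes the best classifier more accurate. We determine how large this effect can be. We score a classifier by its advantage over random guessing, and ask for the largest factor by which noise or randomness can beat every deterministic classifier of the noiseless feature.

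We prove the following.
\begin{itemize}
\item For classifiers that stop all manipulation, as the one in their example does, the factor is exactly $2$ for every $k\ge2$.
\item If contestants maximize acceptance probability minus cost, the factor over all randomized classifiers is $(2+o(1))\ln k/\ln\ln k$. A threshold with Gaussian noise already attains it.
\item If contestants take the highest acceptance probability that justifies its cost, which is the model of Braverman and Garg, the factor is $(1+o(1))\ln k$ for thresholds with arbitrary additive noise. It is exactly $k$ when non-monotone classifiers are allowed.
\end{itemize}
\end{abstract}
\clearpage

\section{Introduction}\label{sec:intro}

A university that admits students by a test score has to expect that some of the score was bought. If tutoring costs everyone the same, accuracy need not suffer. The university raises its cutoff by the number of points that are worth buying, and admits the students it wanted. The difficulty starts when the price of a point differs between communities. Each community then calls for its own cutoff, and one published cutoff is wrong for most of them, even if talent is distributed identically in all.

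Braverman and Garg \cite{BG20} found that a worse test can do better in this situation. They work in the Stackelberg model of \cite{HMPW16}, where a Jury publishes a classifier and contestants then alter their features at a cost. They exhibit two equally qualified subpopulations with linear costs for which Gaussian noise removes the incentive to manipulate and also raises the Jury's accuracy. In their example, the accuracy in excess of $1/2$ is multiplied by about $1.036$.

The example leaves the size of the phenomenon open. Perhaps noise is never worth more than a few percent. Or perhaps a test that unequal costs have made almost useless can be fully repaired by blurring it. We ask: \emph{with $k$ equally qualified subpopulations, by what factor can noise improve on the best noiseless classifier?} A cutoff tuned to the largest subpopulation keeps a $1/k$ fraction of the available advantage, so the answer lies between $1$ and $k$.

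\subsection{Our contributions}

We keep the setting of that example, namely a real feature, linear costs and identical qualifications. The feature distribution, the monotone qualification function, and the sizes and prices of the subpopulations are arbitrary. The \emph{advantage} of a classifier is its true positive rate minus its false positive rate. When half of the population is qualified, as in \cite{BG20}, this is twice the accuracy in excess of $1/2$. The \emph{gain} of a classifier is its advantage divided by the best advantage of a deterministic classifier without noise.

\subsubsection{Noise that stops manipulation}

The noise in \cite{BG20} is strong enough that nobody manipulates, which is why it treats the subpopulations equally. Such noise can be worth much more than a few percent, but its value does not grow with $k$.

\begin{theorem*}[Informal statement of Theorem \ref{thm:free}]
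A classifier under which nobody manipulates has gain at most $2$. Two subpopulations and uniform noise suffice to approach this bound.
\end{theorem*}

\subsubsection{Noise that leaves manipulation in place}

To gain more, the Jury must let contestants move. It then matters how they choose between destinations with different acceptance probabilities. A \emph{utility maximizer} maximizes acceptance probability minus cost \cite{HMPW16,GG25}. A \emph{value maximizer} takes the highest acceptance probability among the moves whose benefit exceeds their cost \cite{BG20}. The two respond identically to deterministic classifiers. Our main results give the largest gain for each, including the leading constant.

\begin{theorem*}[Informal statement of Theorems \ref{thm:util}, \ref{thm:mon} and \ref{thm:all}]
With $k$ equally qualified subpopulations, the largest possible gain is
\begin{enumerate}
\item $(2+o(1))\ln k/\ln\ln k$ against utility maximizers, whether the Jury may use any randomized classifier or only a threshold with Gaussian noise;
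\item $(1+o(1))\ln k$ against value maximizers, whether the Jury may use any monotone randomized classifier or only a threshold with additive noise;
\item exactly $k$ against value maximizers, if the classifier need not be monotone.
\end{enumerate}
\end{theorem*}

The first two upper bounds have a form that does not mention $k$, and that holds for any distribution of prices. Suppose the best cutoff keeps a small fraction $D$ of the advantage that would be available without manipulation. Then no noisy threshold keeps more than $(1+o(1))D\ln(1/D)$ of it. So the gain from noise is unbounded, and yet blurring a threshold cannot repair a test that unequal costs have made almost useless.

The proofs rest on a geometric picture. Take one weak and one strong feature value. A threshold tells them apart in exactly those subpopulations whose inverse price lies in a certain interval, which we call a window. We slice a randomized classifier into acceptance levels, and show that each level acts like a threshold whose windows have been stretched. For utility maximizers the stretch is at most $1$ on average. For value maximizers it obeys only a Markov-type tail bound, and this difference accounts for the factor $\ln\ln k$ between the two answers.

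\subsection{Related Work}

The closest work is \cite{BG20}, which supplies the model and the example that we quantify. The construction for Theorem \ref{thm:all} adapts a non-monotone classifier from Section 3 of that paper. The effect of unequal costs on deterministic classifiers was studied in \cite{HIV19,MMDH19}.

Several later papers show that randomness helps. \cite{SVXY23} gives an example in the plane. \cite{GG25} characterizes, for general hypothesis classes and one common cost function, when a uniform mixture of two classifiers beats every single one. \cite{ABY23} studies randomization in the online problem. We know of no earlier result that determines the worst-case gain when costs differ.

In economics, Frankel and Kartik \cite{FK19,FK22} study agents who differ both in their natural action and in their gaming ability. They show that a designer using linear rules should commit to underusing the data, and \cite{Bal25} treats several features. \cite{PS22} derives optimal tests when inputs can be falsified, and \cite{SZ26} studies how evaluation noise discourages signaling by unqualified agents. Our question is closer in form to the comparison of lotteries with deterministic prices in \cite{BCKW10,CMS10}.

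We borrow two tools from Myerson's analysis of auctions \cite{Mye81}: the envelope identity, and the representation of a monotone allocation rule as a mixture of cutoffs. The term value maximizer is from \cite{WCNT16}.

\subsection{Organization}

Section \ref{sec:model} gives the model and describes thresholds in terms of windows. Section \ref{sec:free} treats classifiers that stop manipulation. Sections \ref{sec:util} and \ref{sec:value} treat utility maximizers and value maximizers.

\section{Preliminaries}\label{sec:model}

We write $z^+=\max\{z,0\}$ and $H_n=1+\frac12+\dots+\frac1n$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. For a measure $\rho$ on $\R$, the mass of $(x,y]$ is written $\rho(x,y]$, and it is $0$ when $y\le x$.

\subsection{The Model}

A contestant has a feature $x\in\R$ drawn from a distribution $\pi$, and is qualified with probability $h(x)$. The function $h$ is nondecreasing and is not $\pi$-almost surely constant. There are at most $k$ subpopulations, all with the same $\pi$ and $h$. Subpopulation $i$ is a fraction $s_i>0$ of the population and has a \emph{reach} $r_i>0$. A contestant with reach $r$ moves from $x$ to $y$ at cost
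\[
c_r(x,y)=\frac{(y-x)^+}{r}.
\]
Moving does not affect qualification. The reach equals $\sqrt{2\pi}\,\sigma_S$ in the notation of \cite{BG20}. Let $\rho$ be the distribution of the reach, which puts mass $s_i$ on $r_i$.

The Jury commits to one classifier $f:\R\to[0,1]$ for everyone, where $f(y)$ is the probability of accepting a contestant who ends at $y$. Classifiers are upper semicontinuous, and \emph{monotone} means nondecreasing. If independent noise $\eta$ is added after the contestant moves, and the Jury applies the threshold $\tau$ to the result, the effective classifier is $f(y)=\Pr[y+\eta\ge\tau]$. We call this a \emph{noisy threshold}. The noisy thresholds are exactly the distribution functions, so they are monotone.

Let $q_f(x,r)$ be the acceptance probability of a contestant with feature $x$ and reach $r$ after responding to $f$. Call $y$ \emph{profitable} if $f(y)-f(x)>c_r(x,y)$.
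\begin{itemize}
\item For \emph{value maximizers}, $q_f(x,r)=\sup\{f(y): y=x\text{ or $y$ is profitable}\}$. This is the response in \cite{BG20}, with a supremum because on the real line the maximum need not exist.
\item \emph{Utility maximizers} maximize $f(y)-c_r(x,y)$ and break ties toward the cheapest move. Moving down is free, so only the running supremum of $f$ matters to them, and we take $f$ to be monotone without loss of generality. Then $q_f(x,r)=f(y^*(x,r))$, where $y^*(x,r)$ is the smallest maximizer in $[x,\infty)$.
\end{itemize}
In both models, a classifier with values in $\{0,1\}$ acts either as a constant or as a threshold $\one_{y\ge\tau}$. For a threshold,
\begin{equation}\label{eq:thr}
q(x,r)=\one[r>\tau-x].
\end{equation}

The \emph{advantage} of $f$ is
\[
J(f)=\Pr[\text{accepted}\mid\text{qualified}]-\Pr[\text{accepted}\mid\text{unqualified}].
\]
The balanced accuracy of $f$ is $(1+J(f))/2$, and this is its ordinary accuracy when half of the population is qualified.\footnote{Some balancing is needed for a finite answer. Put an unqualified fraction $e<1/2$ at $0$ and the qualified rest at $1$, and let the reaches $1$ and $2$ have shares $e$ and $1-e$. In ordinary accuracy, the best threshold improves on accepting everyone by $e^2$. The classifier $\min\{1,(1+y)^+/2\}$ improves on it by $e/2$.} Let $\Jdet=\sup_\tau J(\one_{y\ge\tau})$. We study the supremum of the gain $J(f)/\Jdet$ over all instances with at most $k$ subpopulations and all $f$ in a given class. We denote it by
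\begin{itemize}
\item $\Gfree_k$ for \emph{manipulation-free} classifiers, under which almost every contestant has no profitable move;
\item $\Gutil_k$ for all classifiers, against utility maximizers;
\item $\Gmon_k$ for monotone classifiers and $\Gall_k$ for all classifiers, against value maximizers.
\end{itemize}

\subsection{Nested Pairs and Windows}

Let $\bar h=\int h\,d\pi$, and define the signed measure $d\mu=\frac{h-\bar h}{\bar h(1-\bar h)}\,d\pi$. Then $J(f)=\iint q_f\,d\rho\,d\mu$. Since $\mu$ has total mass zero, we can write $\mu=m(\mu_+-\mu_-)$, where $\mu_+$ and $\mu_-$ are probability measures on $\{h>\bar h\}$ and $\{h<\bar h\}$. The number $m>0$ is the best advantage available when nobody can manipulate.

As $h$ is monotone, we may translate the features so that $\mu_-$ lives on $(-\infty,0]$ and $\mu_+$ on $[0,\infty)$. Taking quantiles gives nonincreasing functions $a,b:(0,1)\to[0,\infty)$ such that, for uniform $t$, the point $-a(t)$ has law $\mu_-$ and the point $b(t)$ has law $\mu_+$. Thus the population is arranged in nested pairs $(-a(t),b(t))$, with gaps $\delta(t)=a(t)+b(t)$. At most one of $\mu_+,\mu_-$ has an atom at $0$. So at least one of $a,b$ is positive everywhere, and $\delta>0$.

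We normalize by $m$ and put
\begin{equation}\label{eq:A}
A(f)=\frac{J(f)}{m}=\int_0^1\!\!\int\big[q_f(b(t),r)-q_f(-a(t),r)\big]\,d\rho(r)\,dt\le1 .
\end{equation}
By Equation \ref{eq:thr}, the threshold $\tau$ separates pair $t$ exactly when the reach lies in the \emph{window} $(\tau-b(t),\tau+a(t)]$. Therefore
\begin{equation}\label{eq:D}
D:=\frac{\Jdet}{m}=\sup_\tau\int_0^1\rho\big(\tau-b(t),\,\tau+a(t)\big]\,dt ,
\end{equation}
and the gain of $f$ is $A(f)/D$. Take $\tau=r_i$ if $b$ is positive everywhere, and let $\tau\uparrow r_i$ otherwise. This shows
\begin{equation}\label{eq:Dk}
D\ge\max_i s_i\ge 1/k .
\end{equation}
The upper bounds of Sections \ref{sec:util} and \ref{sec:value} use $k$ only through this inequality. Stated in terms of $D$, they hold for every probability measure $\rho$ on $(0,\infty)$.

Several examples use the \emph{two-point population}, in which half of the contestants are unqualified with feature $0$ and half are qualified with feature $1$. For this population, $m=1$ and $D=\sup_\tau\rho(\tau-1,\tau]$.

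\section{Noise that Stops Manipulation at Most Doubles the Advantage}\label{sec:free}

We begin with an example. Take the two-point population and two equally large subpopulations with reaches $\gamma$ and $1+\gamma$. No window $(\tau-1,\tau]$ contains both reaches, so $\Jdet=1/2$. Uniform noise on an interval of length $1+\gamma$ gives the classifier $f(y)=\min\{1,y^+/(1+\gamma)\}$. Nobody has a profitable move, and $J(f)=1/(1+\gamma)$. For small $\gamma$, noise raises the accuracy from $3/4$ to almost $1$, and the gain is almost $2$. More subpopulations do not allow a larger gain.

\begin{theorem}\label{thm:free}
Let $r_{\min}$ and $r_{\max}$ be the smallest and the largest reach. Every manipulation-free classifier satisfies $J(f)\le(2-r_{\min}/r_{\max})\,\Jdet$. Consequently, $\Gfree_k=2$ for all $k\ge2$.
\end{theorem}

The proof uses the following lemma, which is also needed for both logarithmic bounds. It says that if many reaches lie in a short interval, then some threshold does well. For $z>0$ let
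\[
S(z)=\int_0^1\min\{\delta(t),z\}\,dt>0 .
\]

\begin{lemma}\label{lem:avg}
For every interval $I$ of length $\ell$ and every $z>0$, we have $\rho(I)\le(\ell+z)D/S(z)$.
\end{lemma}

\begin{proof}
The intervals $P_t=[-b(t),a(t)]$ are nested and contain $0$. The union of those of length at most $z$ has length at most $z$. It lies in the intersection of the others, which has length at least $z$. Hence there is an interval $B$ of length $z$ that contains every $P_t$ of the first kind and is contained in every $P_t$ of the second kind. In particular, $|B\cap P_t|=\min\{\delta(t),z\}$ for all $t$.

Integrate the expression under the supremum in Equation \ref{eq:D} over all $\tau$ in the interval $I-B$, which has length $\ell+z$. The result is at most $(\ell+z)D$. On the other hand, a reach $r\in I$ lies in the window of pair $t$ for every $\tau\in r-(B\cap P_t)$, except possibly an endpoint. So the result is at least $\rho(I)S(z)$.
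\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
For almost every $t$, the contestants at $-a(t)$ and $b(t)$ do not move, and moving from $-a(t)$ to $b(t)$ is not profitable with reach $r_{\max}$. Therefore
\[
A(f)=\int_0^1\big[f(b(t))-f(-a(t))\big]\,dt\le\int_0^1\min\Big\{1,\frac{\delta(t)}{r_{\max}}\Big\}\,dt=\frac{S(r_{\max})}{r_{\max}} .
\]
Lemma \ref{lem:avg} with $I=[r_{\min},r_{\max}]$ and $z=r_{\max}$ gives $S(r_{\max})\le(2r_{\max}-r_{\min})D$. This proves the inequality. The example above, with $\gamma\to0$, shows $\Gfree_k\ge2$.
\end{proof}

So \emph{a classifier that more than doubles the advantage must induce some contestants to manipulate}.

\section{Gaussian Noise Attains the Largest Gain against Utility Maximizers}\label{sec:util}

To see how manipulation can be useful, consider $f=p\cdot\one_{y\ge\tau}$ with $p$ slightly below $1$. A contestant ends at or above $\tau$ exactly when $r>(\tau-x)/p$. Every window is therefore stretched by the factor $1/p$, and each separated pair is worth $p$. A slightly stretched window can pick up a cluster of reaches at each of its two ends, and it can do so for pairs of many different scales at once. A threshold must be shifted to pick up one such cluster, and each scale needs a different shift. The next theorem shows that, asymptotically, no classifier does better than this mechanism.

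\begin{theorem}\label{thm:util}
Against utility maximizers, every classifier $f$ satisfies
\begin{equation}\label{eq:util}
A(f)\le D\,\big(1+2n+D^{-1/n}\big)\qquad\text{for all integers }n\ge1 .
\end{equation}
Moreover, as $k\to\infty$,
\[
\Gutil_k=(2+o(1))\,\frac{\ln k}{\ln\ln k}.
\]
The lower bound holds for thresholds with Gaussian noise, equally large subpopulations, and populations in which half of the contestants are qualified.
\end{theorem}

\subsection{Slicing a Classifier into Levels}\label{sec:levels}

This subsection applies to both response models. Fix a monotone $f$, write $q=q_f$, and let $M=\sup f$. We will check in each model that, for every $x$ and every \emph{level} $u\in[0,M)$, there is a number $w_u(x)\in[0,\infty)$ such that
\begin{equation}\label{eq:cut}
q(x,r)>u\iff r>w_u(x)\qquad\text{for all }r>0 .
\end{equation}
It follows that $q(x,r)=\int_0^M\one[r>w_u(x)]\,du$. Put
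\[
w_u=w_u(0),\qquad \alpha(u,t)=\big(w_u(-a(t))-w_u\big)^+,\qquad \beta(u,t)=\big(w_u-w_u(b(t))\big)^+ .
\]
Level $u$ contributes positively to pair $t$ only for reaches in $(w_u(b(t)),w_u(-a(t))]$. For a measurable set $E\subseteq[0,M)$ of levels, define
\[
W(E)=\int_E\int_0^1\rho\big(w_u-\beta(u,t),\,w_u+\alpha(u,t)\big]\,dt\,du .
\]
Equation \ref{eq:A} then gives
\begin{equation}\label{eq:AW}
A(f)\le W([0,M)).
\end{equation}
If we had $\alpha\le a$ and $\beta\le b$, each level would be dominated by the threshold $w_u$. The next lemma bounds the loss when such inequalities hold only on average.

\begin{lemma}\label{lem:main}
Suppose that $\int_E\alpha(u,t)\,du\le Ka(t)$ and $\int_E\beta(u,t)\,du\le Kb(t)$ for all $t$. Then $W(E)\le D\,(1+2Kn+D^{-1/n})$ for every integer $n\ge1$.
\end{lemma}

\begin{proof}
Since $W(E)\le1$, we may assume $D<1$. Let $\lambda=D^{-1/n}$ and $t_j=\lambda^{-j}$. The pairs with $t<t_n=D$ contribute at most $D$. Divide the other pairs into the blocks $T_j=[t_j,t_{j-1})$ for $1\le j\le n$, and let $a_j=a(t_j)$ and $b_j=b(t_j)$. For $t\in T_j$, the interval $(w_u-\beta,w_u+\alpha]$ is covered by a \emph{core} and two \emph{overhangs}:
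\[
(w_u-b_j,\,w_u+a_j],\qquad (w_u+a_j,\,w_u+\alpha],\qquad (w_u-\beta,\,w_u-b_j].
\]

We charge all cores of level $u$ to the single threshold $w_u$. We have $t_{j-1}-t_j=\lambda(t_j-t_{j+1})$, and $a,b$ are nonincreasing. Hence
\[
\sum_{j=1}^n(t_{j-1}-t_j)\,\rho(w_u-b_j,w_u+a_j]
\le\lambda\sum_{j=1}^n\int_{t_{j+1}}^{t_j}\rho\big(w_u-b(t),w_u+a(t)\big]\,dt\le\lambda D .
\]
As $E$ has measure at most $1$, the cores contribute at most $\lambda D$ in total.

Next consider the right overhangs of block $j$. If $a_j=0$, then for each $t\in T_j$ we have $\alpha(u,t)=0$ for almost every $u\in E$, and they contribute nothing. Otherwise, a nonempty right overhang has length $\alpha-a_j$. Lemma \ref{lem:avg} with $z=a_j$ bounds its mass by $\alpha D/S(a_j)$. The contribution of the block is thus at most
\[
\frac{D}{S(a_j)}\int_{T_j}\int_E\alpha(u,t)\,du\,dt\le\frac{KD}{S(a_j)}\int_{T_j}a(t)\,dt\le KD .
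\]
The last step holds because $a(t)\le\min\{\delta(t),a_j\}$ on $T_j$. In the same way, the left overhangs contribute at most $KD$ per block. Adding up gives $W(E)\le D+\lambda D+2KnD$.
\end{proof}

For large $k$, we will apply the lemma with
\begin{equation}\label{eq:n}
n=\Big\lceil\frac{L}{\ln L-2\ln\ln L}\Big\rceil,\qquad\text{where }L=\ln k .
\end{equation}
Then $n=(1+o(1))L/\ln L$, and Equation \ref{eq:Dk} gives $D^{-1/n}\le k^{1/n}\le L/\ln^2L=o(n)$.

\subsection{The Upper Bound}

\begin{claim}\label{cl:util}
For utility maximizers, there are numbers $w_u(x)$ satisfying Equation \ref{eq:cut}. They are nonincreasing in $x$, and for $x\le x'$,
\[
\int_0^M\big(w_u(x)-w_u(x')\big)\,du\le x'-x .
\]
\end{claim}

\begin{proof}
Let $V(x,r)=\max_{y\ge x}\{rf(y)-(y-x)\}$. This function is convex in $r$, satisfies $0\le V\le r$, and has $q(x,r)$ as a subgradient at $r$. Hence
\begin{equation}\label{eq:env}
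V(x,R)=\int_0^Rq(x,r)\,dr .
\end{equation}

We first show that $y^*(x,r)$ is nondecreasing in $r$. Let $y=y^*(x,r)$ and $x\le y'<y$. Since $y$ is the smallest maximizer, $r(f(y)-f(y'))>y-y'$. This inequality persists when $r$ increases, so $y'$ is not optimal for any larger reach. Thus $y^*(x,\cdot)$ and $q(x,\cdot)$ are nondecreasing.

Next, let $r\uparrow r_0$. Then $y^*(x,r)$ increases to some $\bar y\le y^*(x,r_0)$, and $q(x,r)$ increases to some $\bar q\le f(\bar y)$. By continuity of $V(x,\cdot)$,
\[
V(x,r_0)=r_0\bar q-(\bar y-x)\le r_0f(\bar y)-(\bar y-x)\le V(x,r_0).
\]
So $\bar y=y^*(x,r_0)$ and $\bar q=q(x,r_0)$, which means that $q(x,\cdot)$ is left-continuous. Also $rq(x,r)\ge rf(y)-(y-x)$ for all $y\ge x$, so $q(x,r)\to M$ as $r\to\infty$. Therefore Equation \ref{eq:cut} holds with $w_u(x)=\inf\{r>0:q(x,r)>u\}$.

Now let $x\le x'$. If $y^*(x,r)\ge x'$, then $y^*(x',r)=y^*(x,r)$. Otherwise $y^*(x',r)\ge x'>y^*(x,r)$. In both cases $q(x',r)\ge q(x,r)$, and so $w_u(x')\le w_u(x)$. A contestant at $x$ can copy the destination of one at $x'$, which gives $V(x',R)-V(x,R)\le x'-x$ for all $R$. By Tonelli's theorem and Equation \ref{eq:env},
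\[
\int_0^M\big(w_u(x)-w_u(x')\big)\,du=\int_0^\infty\big(q(x',r)-q(x,r)\big)\,dr\le x'-x. \qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:util}]
Apply Claim \ref{cl:util} to $(x,x')=(-a(t),0)$ and to $(x,x')=(0,b(t))$. This verifies the hypothesis of Lemma \ref{lem:main} with $E=[0,M)$ and $K=1$. Together with Equation \ref{eq:AW}, the lemma gives Equation \ref{eq:util}. Choosing $n$ as in Equation \ref{eq:n} gives $\Gutil_k\le(2+o(1))\ln k/\ln\ln k$.
\end{proof}

\subsection{A Matching Example with Gaussian Noise}

Standard Gaussian noise with threshold $0$ gives the classifier $\Phi$. We first show that, near a contestant who is indifferent about making a long move, $\Phi$ acts like a threshold with stretched windows.

\begin{claim}\label{cl:gauss}
For every $p_0<1$ there are $x_0\in\R$, $R_0>0$, $p\in(p_0,1)$ and $\kappa\in(1,2)$ such that, for all real $x,\theta$ with $\theta\ne-\kappa x$,
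\[
\lim_{\zeta\downarrow0}\,q_\Phi(x_0+\zeta x,\;R_0+\zeta\theta)=\Phi(x_0)+p\cdot\one[\theta>-\kappa x].
\]
\end{claim}

\begin{proof}
For $x<0$ and $y>x$, let $g_x(y)=(\Phi(y)-\Phi(x))/(y-x)$. The move from $x$ to $y$ is profitable exactly when $g_x(y)>1/r$. The derivative of $g_x$ has the sign of
\[
N(y)=\varphi(y)(y-x)-\Phi(y)+\Phi(x).
\]
Here $N(x)=0$, $N'(y)=-y\varphi(y)(y-x)$ and $N(\infty)<0$. So $N$ has a unique zero $Y(x)$ in $(x,\infty)$, and this zero is positive and simple. By the implicit function theorem, $Y$ is continuously differentiable. The function $g_x$ increases strictly up to $Y(x)$ and decreases strictly afterwards. Hence a contestant at $x$ moves exactly when the reach exceeds
\[
R(x)=\min_{y>x}\frac{y-x}{\Phi(y)-\Phi(x)}=\frac1{\varphi(Y(x))} .
\]

Fix $x_0<0$, and let $y_0=Y(x_0)$, $R_0=R(x_0)$ and $p=\Phi(y_0)-\Phi(x_0)$. Differentiating at the minimizer gives
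\[
\kappa:=-R'(x_0)=\frac{1-R_0\,\varphi(x_0)}{p}.
\]
For small $\zeta$, the contestant $(x_0+\zeta x,R_0+\zeta\theta)$ therefore moves if $\theta>-\kappa x$ and stays if $\theta<-\kappa x$. If the contestant moves, the profitable destinations form an interval around $Y(x_0+\zeta x)$. This interval shrinks to $y_0$ as $\zeta\to0$, because $g_{x_0}(y)<1/R_0$ for every $y\ne y_0$. This proves the limit formula.

It remains to choose $x_0$. Let $x_0\to-\infty$. Since $R_0\ge|x_0|$, we get $y_0\to\infty$ and $p\to1$. In particular, $\kappa<1/p<2$ eventually. Taking $y=0$ in the minimum shows that eventually $R_0\le3|x_0|$. Since $1-\Phi(y)\sim\varphi(y)/y$, eventually
\[
1-p\ge1-\Phi(y_0)\ge\varphi(y_0)^2=R_0^{-2}\ge\frac1{9x_0^2}>3|x_0|\,\varphi(x_0)\ge R_0\,\varphi(x_0).
\]
This says that $\kappa>1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:util}]
Take $x_0,R_0,p,\kappa$ from Claim \ref{cl:gauss}, and let $\varepsilon=(\kappa-1)/2$. Fix $n\ge3$ and let $\lambda=\lceil n\ln n\rceil$. Choose scales $d_1=1,d_2,\dots,d_n$ with
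\begin{equation}\label{eq:scales}
\varepsilon d_j/\lambda^j>4d_{j-1}\qquad(2\le j\le n).
\end{equation}
Define the \emph{offsets of scale $j$} by
\[
\Theta_j=\big\{\pm(1+\varepsilon+\varepsilon i\lambda^{-j})\,d_j:\ i=0,1,\dots,\lambda^j-1\big\}.
\]
They form two clusters of $\lambda^j$ points each, with absolute values in $[(1+\varepsilon)d_j,\kappa d_j)$. Let $\Theta=\bigcup_j\Theta_j$ and $k_n=|\Theta|$.

For small $\zeta>0$, take $k_n$ equally large subpopulations with reaches $R_0+\zeta\theta$, where $\theta\in\Theta$. Let $\Omega=\sum_{j=1}^n\lambda^{-j}$. Let $\pi$ put mass $\lambda^{-j}/(2\Omega)$ on each of the two points $x_0\pm\zeta d_j$, and let $h(x)=\one[x>x_0]$.

\emph{With noise.} No offset equals $\pm\kappa d_j$, so Claim \ref{cl:gauss} gives
\[
\lim_{\zeta\downarrow0}\ \Omega k_n\,J(\Phi)=p\sum_{j=1}^n\lambda^{-j}\,\big|\Theta\cap(-\kappa d_j,\kappa d_j)\big|\ge2pn .
\]

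\emph{Without noise.} Write a threshold as $\tau=x_0+R_0+\zeta\sigma$. By Equation \ref{eq:thr},
\[
\Omega k_n\,J(\one_{y\ge\tau})=\sum_{j=1}^n\lambda^{-j}\,\big|\Theta\cap(\sigma-d_j,\sigma+d_j]\big| .
\]
We sort the offsets in the $j$th window by their scale.
\begin{itemize}
\item There are at most $2\lambda^j/(\lambda-1)$ offsets of scale below $j$. Summed over $j$, they contribute at most $2n/(\lambda-1)$.
\item By Equation \ref{eq:scales}, any two offsets of scales above $j$ are more than $2d_j$ apart. So the window holds at most one of them. Summed over $j$, they contribute at most $1/(\lambda-1)$.
\item The window meets at most one of the two clusters of scale $j$, so these offsets contribute at most $1$. It meets a cluster only if $\varepsilon d_j\le|\sigma|\le3d_j$. By Equation \ref{eq:scales}, this happens for at most one $j$.
\end{itemize}
Therefore $\Omega k_n\Jdet\le1+(2n+1)/(\lambda-1)$.

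The number $k_n$ depends on neither $p$ nor $\zeta$. Letting $\zeta\to0$ and then $p\to1$, we obtain
\[
\Gutil_{k_n}\ge\frac{2n}{1+(2n+1)/(\lambda-1)}=(2-o(1))\,n .
\]
Finally, $2\lambda^n\le k_n\le4\lambda^n$, so $\ln k_n=(1+o(1))\,n\ln n$. For a given $k$, the largest $n$ with $k_n\le k$ is thus $(1+o(1))\ln k/\ln\ln k$.
\end{proof}

The example uses a very irregular distribution of reaches. For regular distributions the gain can vanish. The next statement covers the Gaussian population of \cite{BG20}, which has $a=b$.

\begin{proposition}\label{prop:uni}
Suppose that $a=b$, and that $\rho$ has a density that is symmetric and unimodal about some $r_0$. Then against utility maximizers, no classifier has a larger advantage than the threshold $r_0$.
\end{proposition}

\begin{proof}
The function $Q(\ell)=\rho(r_0-\ell/2,r_0+\ell/2]$ is nondecreasing and concave, and it bounds the mass of every interval of length $\ell$. Set $\alpha=\beta=0$ for $u\in[M,1]$. By Equation \ref{eq:AW}, Jensen's inequality and Claim \ref{cl:util},
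\[
A(f)\le\int_0^1\!\!\int_0^1Q(\alpha+\beta)\,du\,dt\le\int_0^1Q(\delta(t))\,dt=A(\one_{y\ge r_0}). \qedhere
\]
\end{proof}

\section{Can the Jury Gain More against Value Maximizers?}\label{sec:value}

A value maximizer keeps climbing until the whole surplus is spent. A small head start can therefore turn into a large difference in acceptance probability, as the following example shows.

Take the two-point population and $k\ge2$ equally large subpopulations with reaches $1,2,\dots,k$. Then $\Jdet=1/k$. Consider the noisy threshold
\[
f(y)=\begin{cases}
0 &\quad\text{if } y<1+1/k,\\
\min\{1,y/k\} &\quad\text{otherwise.}
\end{cases}
\]
Since $f(y)\le y/k$ for $y\ge0$, an unqualified contestant has no profitable move and is rejected. For a qualified contestant with reach $k-i$, a destination $y\in[1+1/k,k]$ is profitable when $y/k>(y-1)/(k-i)$, that is, when $iy<k$. If $i=0$, the contestant is accepted with probability $1$. If $1\le i\le k-1$, then $k/i\in(1+1/k,k]$, so $q_f(1,k-i)\ge1/i$. Hence
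\begin{equation}\label{eq:harm}
J(f)\ge(1+H_{k-1})\,\Jdet .
\end{equation}
For large $k$, this exceeds the bound of Theorem \ref{thm:util}. We show that it is asymptotically optimal among monotone classifiers, over all populations.

\subsection{Monotone Classifiers Gain a Logarithm}

\begin{theorem}\label{thm:mon}
Against value maximizers, for every monotone classifier $f$, every $\varepsilon\in(0,1)$ and every integer $n\ge1$,
\begin{equation}\label{eq:mon}
\frac{A(f)}{D}\le(1+\varepsilon)\Big(1+\ln\frac1D\Big)+1+2n\Big(1+\ln\frac1\varepsilon\Big)+D^{-1/n}.
\end{equation}
Consequently, $1+H_{k-1}\le\Gmon_k\le(1+o(1))\ln k$. The lower bound holds for noisy thresholds.
\end{theorem}

\begin{proof}
We use the notation of Section \ref{sec:levels}. Directly from the definition of $q_f$, Equation \ref{eq:cut} holds with $w_u(x)=0$ for $u<f(x)$, and with
\[
w_u(x)=\inf\Big\{\frac{y-x}{f(y)-f(x)}:\ f(y)>u\Big\}\qquad\text{for }f(x)\le u<M .
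\]
Let $u_0=f(0)$.

\begin{claim}\label{cl:value}
Fix $t$. For $u<u_0$ we have $\beta(u,t)=0$, and $\int_0^{u_0}\alpha(u,t)\,du\le a(t)$. For $u_0<u<M$,
\[
\alpha(u,t)\le\frac{a(t)}{u-u_0}\qquad\text{and}\qquad\beta(u,t)\le\frac{b(t)}{u-u_0}.
\]
\end{claim}

\begin{proof}
Let $u<u_0$. Then $w_u=0$, so $\beta=0$ and $\alpha=w_u(-a(t))$. This vanishes for $u<f(-a(t))$. For $f(-a(t))\le u<u_0$, the choice $y=0$ bounds it by $a(t)/(u_0-f(-a(t)))$. Integrating proves the first statement.

For the second statement, we show that if $x\le x'$ and $f(x)<u<M$, then
\begin{equation}\label{eq:weak}
w_u(x)\le w_u(x')+\frac{x'-x}{u-f(x)} .
\end{equation}
If $f(x')>u$, take $y=x'$ in the formula for $w_u(x)$. Otherwise, every $y$ with $f(y)>u$ lies above $x'$ and satisfies
\[
\frac{y-x}{f(y)-f(x)}=\frac{y-x'}{f(y)-f(x)}+\frac{x'-x}{f(y)-f(x)}\le\frac{y-x'}{f(y)-f(x')}+\frac{x'-x}{u-f(x)} .
\]
Taking the infimum over $y$ proves Equation \ref{eq:weak}. Now apply it to $(-a(t),0)$ and to $(0,b(t))$, and use $f(-a(t))\le u_0$.
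\end{proof}

Apart from the single level $u_0$, we split $[0,M)$ into
\[
E_1=\{u: u<u_0\text{ or }u\ge u_0+\varepsilon\}\qquad\text{and}\qquad E_2=\{u: u_0<u<u_0+\varepsilon\}.
\]
By Claim \ref{cl:value}, the set $E_1$ satisfies the hypothesis of Lemma \ref{lem:main} with $K=1+\ln(1/\varepsilon)$. Therefore
\begin{equation}\label{eq:E1}
W(E_1)\le D\Big(1+2n\Big(1+\ln\frac1\varepsilon\Big)+D^{-1/n}\Big).
\end{equation}

To bound $W(E_2)$, write $u=u_0+\varepsilon\xi$, and regard $t$ and $\xi$ as independent uniform variables on $(0,1)$. Let $Z=\delta(t)/\xi$. By Claim \ref{cl:value}, for $u\in E_2$ the interval $(w_u-\beta,w_u+\alpha]$ has length at most $Z/\varepsilon$. Lemma \ref{lem:avg} with $z=Z$ bounds its mass by
\[
\min\Big\{1,\frac{C}{\psi(Z)}\Big\},\qquad\text{where}\quad C=\Big(1+\frac1\varepsilon\Big)D\quad\text{and}\quad\psi(z)=\frac{S(z)}{z}.
\]
The function $\psi$ is exactly the tail function of $Z$, because
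\[
\Pr[Z>z]=\int_0^1\min\Big\{1,\frac{\delta(t)}{z}\Big\}\,dt=\psi(z).
\]
Since $Z$ has no atoms, $\psi(Z)$ is uniform on $(0,1)$, whatever the population is. Using $C\ge D$, we get
\begin{equation}\label{eq:E2}
W(E_2)\le\varepsilon\int_0^1\min\Big\{1,\frac Cv\Big\}\,dv\le\varepsilon C\Big(1+\Big(\ln\frac1C\Big)^+\Big)\le(1+\varepsilon)\,D\Big(1+\ln\frac1D\Big).
\end{equation}

Equations \ref{eq:AW}, \ref{eq:E1} and \ref{eq:E2} give Equation \ref{eq:mon}. Now use $D\ge1/k$ and choose $n$ as in Equation \ref{eq:n}. For fixed $\varepsilon$, the right side of Equation \ref{eq:mon} is at most $(1+\varepsilon+o(1))\ln k$. As $\varepsilon$ is arbitrary, $\Gmon_k\le(1+o(1))\ln k$. The lower bound is Equation \ref{eq:harm}.
\end{proof}

\subsection{Non-monotone Classifiers Gain a Factor of $k$}

Braverman and Garg observed that giving weak contestants a small chance of acceptance can keep them in place while stronger contestants move. The same device can serve many subpopulations at once, so Theorem \ref{thm:mon} needs monotonicity.

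\begin{theorem}\label{thm:all}
$\Gall_k=k$ for every $k\ge1$.
\end{theorem}

\begin{proof}
The upper bound follows from Equations \ref{eq:A} and \ref{eq:Dk}. For the lower bound, take the two-point population and equally large subpopulations with reaches $R+1,\dots,R+k$, where $R>0$. Then $\Jdet=1/k$. Let $\gamma=(k-1)/(R+k)$ and
\[
f(y)=\begin{cases}
1 &\quad\text{if } y\ge R+1,\\
\gamma &\quad\text{if } y=0,\\
0 &\quad\text{otherwise.}
\end{cases}
\]
By moving to $R+1$, a qualified contestant gains $1$ and pays at most $R/(R+1)$, and so is accepted. An unqualified contestant would gain $1-\gamma=(R+1)/(R+k)$ and pay at least as much, and so stays. Thus $J(f)=1-\gamma$, which tends to $1$ as $R\to\infty$.
\end{proof}

\section{Discussion}

The improvement from noise found in \cite{BG20} can be made arbitrarily large, but it grows at most logarithmically with the number of subpopulations. Its two benefits also separate as the gain grows. Noise can guarantee equal treatment by stopping manipulation, and any gain beyond a factor of $2$ requires giving that guarantee up.

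Our results concern the worst case. A large gain is possible only when every threshold does poorly, and the instances for Theorem \ref{thm:util} are finely tuned. Proposition \ref{prop:uni} shows that for regular populations and prices there may be no gain at all. We have not determined $\Gutil_k$ or $\Gmon_k$ for individual $k\ge3$, and in particular we do not know whether $\Gmon_k=1+H_{k-1}$. The proofs use linear costs and identical qualifications to ensure that moving a threshold simply translates its windows. It would be interesting to know what replaces these bounds when costs are convex, or when the price of manipulation is correlated with ability.

\end{document}
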